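# Operating Leverage Instead of Margin: Approximating Profit in Fixed-Size Stochastic Inventory Networks with Discretionary Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profit is a difference, so accurate estimates of revenue and cost need not give an accurate estimate of profit. Halman, Orlin, and Simchi-Levi (2012) approximate the profit of the single-period nonlinear newsvendor when the profit-to-cost ratio is bounded away from zero. We show that in a broad class of multiperiod problems this assumption can be dropped or weakened.

We study networks with a fixed number of stock points that start empty and do not backlog. The vendor may decline purchases and sales, prices come from an explicit list, and distributions and payoffs are given by oracles. If there are no economies of scale or scope, we give a fully polynomial time approximation scheme for expected profit, however thin the margin. Concavity is not needed. In this case a randomized policy can also meet a target profit-to-cost ratio exactly. If arbitrary nondecreasing costs such as setup costs are added, the running time is polynomial also in a given bound on the operating leverage of an optimal policy. We show that the dependence on leverage, the bound on the number of stock points, and the right to decline sales cannot be removed.

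*Subject classifications:* stochastic inventory control; pricing; profit maximization; fully polynomial time approximation schemes.

## 1. Introduction

A firm that buys, stores, and sells a product is judged by its profit, which is often a small fraction of its revenue. Most approximation schemes for inventory control instead minimize a nonnegative cost. The two objectives may have the same optimal policies and yet very different near-optimal ones: at a margin of one percent, a one percent error in cost can remove the entire profit.

Halman et al. (2012) made this difficulty precise. They showed that, with oracle data, deciding whether a nonlinear newsvendor can make any profit takes exponentially many queries. They then gave a fully polynomial time approximation scheme (FPTAS) whose running time grows with the reciprocal of the profit-to-cost ratio, and they named inventory control with pricing as a natural next problem. This paper asks whether a thin margin is itself the obstacle, and what can be done with many periods and several stock points.

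### 1.1. Stochastic Inventory Network Problem (SIN)

There are $d$ stock points $1,\dots,d$. Point $0$ stands for suppliers, customers, and disposal. The stock vector $s\in\mathbb Z_+^d$ is initially zero. We write $e_1,\dots,e_d$ for the unit vectors and put $e_0=0$.

There is also a finite set $Z$ of *modes*, with a given initial mode, and a finite set $A$ of *controls*. A mode can record the posted prices and the state of the market. Each step $t=1,\dots,T$ proceeds as follows.

1. The vendor selects a control. The mode changes at random, with probabilities that depend on $t$, the current mode, and the control. She observes the new mode $z$.
2. The pair $(t,z)$ specifies an arc $(i,j)$ with $i\ne j$, and whether the step is *optional* or *mandatory*. The step is a *purchase* if $i=0$ and a *transfer* otherwise. Purchases are always optional.
3. In an optional step she observes a capacity $D_t\in\{0,\dots,M\}$. Given $z$, it is independent of the past and has cumulative distribution function (CDF) $F_t(\cdot\mid z)$. She chooses an integer flow $0\le x\le D_t$, with $x\le s_i$ in a transfer. An optional transfer may also be uncapacitated. In a mandatory step $x=s_i$.
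4. The stock becomes $s+x(e_j-e_i)$. The *load* $q\in\mathbb Z_+^{d+1}$ of the step consists of $x$ and the new stock. The vendor receives $u_t(z,q)-k_t(z,q)$.

A sale is an optional transfer to point $0$ whose capacity is the demand. Thus sales are discretionary and unmet demand is lost. Mandatory steps model deliveries and expiry.

A policy may be randomized and may depend on the history. For a policy $\pi$, let $U(\pi)$ and $K(\pi)$ be the expected totals of the terms $u_t$ and $k_t$. The problem is to find

$$\Pi^*=\max_\pi \Pi(\pi),\qquad \Pi(\pi)=U(\pi)-K(\pi).$$

### 1.2. Scalable Payoffs and Overhead

**Definition 1.** A function $u$ on $\mathbb Z_+^{d+1}$ is *scalable* if every load $Q$ has a *rate vector* $a(Q)$, with entries of either sign, such that

$$u(Q)=a(Q)\cdot Q,\qquad u(q)\ge a(Q)\cdot q\quad\text{for all }0\le q\le Q. \tag{1}$$

In words, a smaller operation can obtain the per-unit terms of a larger one. This is what we mean by the absence of economies of scale or scope.

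Suppose that $\psi(0)=0$, that $\psi(x)/x$ is nonincreasing, and that $w$ is a nonnegative integer vector. Then $\psi(w\cdot q)$ is scalable, with rate vector $w\,\psi(w\cdot Q)/(w\cdot Q)$, or zero if $w\cdot Q=0$. Nonnegative combinations of scalable functions are scalable. Hence any revenue with nonincreasing average, minus any cost with nondecreasing average, is scalable. Concave revenues and convex costs that vanish at zero are special cases.

We assume throughout that each $u_t(z,\cdot)$ is scalable, and that each $k_t(z,\cdot)$ is nondecreasing with $k_t(z,0)=0$. We call $k_t$ the *overhead*. It holds setup costs, costs with quantity discounts, and any other nondecreasing cost. Never purchasing earns zero, so $\Pi^*\ge0$.

The modes, controls, arcs, and transition probabilities are listed explicitly, and $M$ is written in binary. Oracles return the CDFs, the rate vectors, and the overhead. Their answers are rationals of length polynomial in the input size.

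### 1.3. Operating Leverage

The *operating leverage* of a profitable policy is

$$\frac{U(\pi)}{\Pi(\pi)}=1+\frac{K(\pi)}{\Pi(\pi)}.$$

This is the usual accounting ratio of contribution to profit. Since overhead is part of total cost, a policy with profit-to-cost ratio $\nu$ has leverage at most $1+1/\nu$. The leverage can be far smaller. Without overhead it equals one, whatever the margin.

### 1.4. Our Results

For every fixed $d$, we compute in time polynomial in the input size and $1/\epsilon$ a policy whose expected profit is at least

$$\max_\pi\ \{(1-\epsilon)\,\Pi(\pi)-\epsilon K(\pi)\}$$

(Theorem 3). Neither revenue nor scalable cost appears separately in the error. Without overhead this is an FPTAS for profit with no assumption on the margin. With overhead, it gives a $(1-\epsilon)$-approximation in time polynomial also in $\ell$, where $\ell$ is a given bound on the leverage of some optimal policy.

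Without overhead, we also maximize profit subject to a profit-to-cost ratio of at least $\nu$, assuming that revenue and the negative of cost are separately scalable and that per-unit costs are nonnegative (Theorem 4). Our randomized policy meets the ratio exactly and is compared with the best policy for the same ratio. The running time depends on $\nu$ only through its encoding length.

The model includes joint pricing and replenishment with lost sales, discretionary sales, and a fixed lead time. The demand distribution may depend on the listed prices in an arbitrary way (§7).

Theorem 1 marks the limits of these results. With overhead, $\Omega(\ell/\epsilon)$ queries are necessary. If $d$ is part of the input, approximation within a factor $d^{1-\eta}$ is NP-hard even with linear payoffs. If sales cannot be declined, deciding profitability takes exponentially many queries even with linear payoffs and $d=1$.

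### 1.5. Relevance to Existing Literature

The closest work is Halman et al. (2012). Their profit scheme treats one period and one stock point. It requires a positive target ratio and compares its solution with the optimum for a slightly higher ratio. They show that neither concession can be avoided for arbitrary monotone data. We remove both for scalable data, over many periods. Their scheme allows arbitrary nondecreasing revenues, which need not be scalable, so our results do not contain theirs. They also cite a working paper on the newsvendor with a price decision, which we know only through that citation. Kleinberg et al. (2004) and Feige et al. (2009) give guarantees that depend on the margin for other profit problems.

The FPTASs of Halman et al. (2009, 2014) and Halman and Nannicini (2019) concern nonnegative objectives, scalar states, and monotone or convex structure. Chen et al. (2014) treat a fixed number of state variables under discrete convexity, with additive error and pseudopolynomial running time. For pricing with inventory, Chen and Simchi-Levi (2004) describe optimal policies, Chan et al. (2006) study discretionary sales, and Qin et al. (2022) give guarantees based on samples. We know of no earlier FPTAS for multiperiod stochastic inventory profit whose running time is independent of the margin.

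### 1.6. Technique Used

We round quantities and never round money. After each step the stock is moved at random to a neighboring point of a geometric grid, with its mean preserved. The resulting *grid system* is solved exactly. Geometric trimming of states is standard (Woeginger 2000), as is mean-preserving interpolation on a grid (Lovejoy 1991, Kushner and Dupuis 2001).

The grid system can imitate any real policy at a slightly smaller scale. The converse is the difficulty. A grid policy sees its own rounding errors and can, for example, set prices in favor of whichever stock was rounded up. With concave value functions Jensen's inequality would exclude such a gain, but our value functions need not be concave. The obvious bound on the gain is a small fraction of turnover, which may far exceed $\Pi^*$.

We show that any gain from rounding errors can be reproduced in the real system, on a much larger scale, by deliberately perturbing one earlier purchase or transfer. The gain is therefore a small fraction of what real policies can earn.

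### 1.7. Organization of the Paper

Section 2 gives the hardness results. Section 3 defines the grid system, and §4 bounds the gain from rounding. Sections 5 and 6 give the two approximation schemes. Section 7 contains extensions and applications, and §8 concludes.

## 2. Hardness Results

The first and third constructions below adapt the hidden-index arguments of Halman et al. (2012, Theorem 1).

**Theorem 1.**

1. *Let $0<\epsilon\le1/3$ and $\ell\ge2$. Obtaining expected profit $(1-\epsilon)\Pi^*$ requires $\Omega(\ell/\epsilon)$ queries in the worst case, even with randomization. This holds for single-period instances with deterministic demand whose optimal policy has leverage at most $\ell$.*
2. *If $d$ is part of the input, then for every $\eta>0$ it is NP-hard to approximate $\Pi^*$ within a factor $d^{1-\eta}$, even with linear payoffs and no overhead.*
3. *If the model is changed so that demand must be served whenever stock is available, then deciding whether $\Pi^*>0$ requires $\Omega(M)$ queries, even with $d=1$, linear payoffs, and no overhead.*

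**Proof.** For part 1, let $b=\lfloor 1/(3\epsilon)\rfloor$ and $n=\lfloor \ell b/2\rfloor\ge b$. The vendor may buy up to $2n$ units and can sell all of them at price one. The overhead of buying $x\ge1$ units is $\max\{x,n\}-b+1$, except that it is one less at a hidden point $x^*\in\{n+1,\dots,2n\}$. This function is nondecreasing.

Buying $x^*$ units earns $b$, with leverage at most $2n/b\le\ell$. Every other quantity earns at most $b-1$. The algorithm must therefore choose $x^*$ with probability at least $2/3$. For uniformly random $x^*$, it does so after $m$ queries with probability at most $(m+1)/n$. Hence $m\ge 2n/3-1$.

For part 2, take a graph with $m$ edges and no isolated vertices. There is one stock point for each vertex and one checkout point. The vendor may buy one unit into vertex $v$ at cost $\deg(v)-1$. The mode then selects a uniformly random edge. Units at its ends may be moved to the checkout, where one unit can be sold at price $m$.

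Stocking a set $S$ that spans $m(S)$ edges earns $|S|-m(S)$. Deleting one end of each spanned edge leaves an independent set of at least this size. Thus $\Pi^*$ is the independence number, which is NP-hard to approximate within $n^{1-\eta}$ on graphs with $n$ vertices (Zuckerman 2007).

For part 3, let $n=M-1$. Up to $n+1$ units can be bought at unit cost $n$. A first customer demands one unit at price $n/2$. A demand $D\in\{0,\dots,n\}$ follows at price $n+1$, and leftovers are salvaged at price $n$. Buying $x\ge1$ units earns $E\min\{D,x-1\}-n/2$, so $\Pi^*=\max\{0,ED-n/2\}$.

This is zero for uniform $D$. It becomes positive if the mass at any $y<n$ is moved to $y+1$, which changes the CDF only at $y$. Detecting such a change takes $\Omega(n)$ queries. $\square$

## 3. The Grid System and Followers

Fix $0<\epsilon<1$ and put

$$N=\lceil 500T^2/\epsilon\rceil,\qquad \delta=1/N,\qquad \gamma=100T^2\delta\le\epsilon/5,\qquad \lambda_1=1-12T\delta .$$

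We will use the bounds

$$(1+\delta)^{2T}\le 1+4T\delta\le 5/4,\qquad \lambda_1(1+\delta)^{2T}\le 1-8T\delta. \tag{2}$$

The *grid* $\Gamma$ starts at $0$, and the successor of $g$ is $g+\max\{1,\lfloor\delta g\rfloor\}$. It contains $0,1,\dots,N$. For real $v\ge0$, let $[v]$ be the random variable with mean $v$ supported on the two grid points that enclose $v$. If $v\in\Gamma$, then $[v]=v$. Two properties are immediate:

- If $v<N$, then $[v]\in\{\lfloor v\rfloor,\lceil v\rceil\}$.
- If $v\ge N$, then $[v]\ge N$ and $v/(1+\delta)\le[v]\le(1+\delta)v$.

**Definition 2.** The *grid system* is SIN with two changes. First, a purchase must satisfy $x\in\Gamma$, and an optional transfer must satisfy $x\in\Gamma$ or $s_i-x\in\Gamma$. Second, after the payoff of each step, every stock $s_k$ is independently replaced by $[s_k]$. We write $\hat U(\sigma)$ and $\hat K(\sigma)$ for the expected totals of a policy $\sigma$ in this system.

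We call the original system *real*. By (2), total stock in the grid system never exceeds $2TM$. Only $O(N\log(2TM))$ grid points lie in this range.

### 3.1. Followers

Take a policy in either system and call it the *leader*. Its *follower at scale $\lambda$* is the following policy for the other system. It simulates the leader on the observed modes and capacities and applies the leader's controls.

Suppose the leader has stock $S$ and moves $X$ units on arc $(i,j)$, while the follower has stock $s$. The follower's *target flow* is

$$v=\begin{cases}\lambda X&\text{in a purchase},\\ \theta s_i,\ \text{ where }\theta=X/S_i,&\text{in a transfer}.\end{cases} \tag{3}$$

We put $\theta=0$ if $S_i=0$. The follower then rounds its target, using fresh randomness and preserving the mean:

- A real follower moves $\lfloor v\rfloor$ or $\lceil v\rceil$ units.
- A grid follower buys $[v]$ units in a purchase. In a transfer it applies $[\cdot]$ to the smaller of the two parts $v$ and $s_i-v$, and the other part takes the remainder. The remainder is nonnegative because $s_i\in\Gamma$.

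Later a real follower will change its target in one step. Such a change is an *allowed deviation* if the amount to be moved, and in a transfer also the amount left at $i$, stays nonnegative, at most doubles, and does not exceed the leader's corresponding amount.

**Lemma 1.** *Suppose that $0\le\lambda\le\lambda_1$, or that $0\le\lambda\le\lambda_1/2$ and the follower makes one allowed deviation. Then, for every outcome, the follower's flows and stocks never exceed the leader's. In particular, the follower is feasible.*

**Proof.** Regard the $d$ stocks and the quantity in transit as *piles*. Write $p_k$ for the follower's piles and $P_k$ for the leader's. A step consists of four operations:

- (a) the pile in transit is created, with the follower using (3);
- (b) the follower rounds its target;
- (c) the pile in transit joins point $j$ or leaves the system;
- (d) whichever of the two policies is in the grid system has its stocks rounded.

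Let $\mathrm{Ex}(\mu)=\sum_k(p_k-\mu P_k)^+$. Initially $\mathrm{Ex}(\lambda)=0$. For $\mu\ge\lambda$, operations (a) and (c) do not increase $\mathrm{Ex}(\mu)$.

Operation (b) changes at most two piles, each from $p$ to at most $(1+\delta)p+1$. Hence the new value of $\mathrm{Ex}((1+\delta)\mu)$ is at most $(1+\delta)\mathrm{Ex}(\mu)+2$. Operation (d) either multiplies the follower's piles by at most $1+\delta$ or divides the leader's by at most $1+\delta$. It satisfies the same bound without the additive term. After an allowed deviation, the new value of $\mathrm{Ex}(2\mu)$ is at most $2\,\mathrm{Ex}(\mu)$.

Combining these bounds with (2), at all times

$$p_k\le(1-8T\delta)P_k+8T. \tag{4}$$

We now prove $p\le P$ by induction over the operations. Operations (a) and (c) preserve it, and so does an allowed deviation. After (b) or (d), inequality (4) gives $p_k\le P_k$ whenever $P_k\ge N$.

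Suppose instead that $P_k<N$. In (b), the follower's pile was below $N$, so it moved at most to its ceiling, which does not exceed the integer $P_k$. This also holds when it is the larger part of a transfer, because the smaller part is then below $N$ too. In (d), neither pile changed.

Finally, capacities are respected because the leader respects them. In a mandatory step either $\theta=1$ or both stocks at $i$ are zero, so the follower moves its whole stock. $\square$

### 3.2. Following a Real Policy

Let $a_t$ be the rate vector of $u_t$ at the leader's load in step $t$. The *linear payoff* of a sequence of loads $q_1,\dots,q_T$ is $\sum_t a_t\cdot q_t$.

For the leader, the linear payoff equals its total scalable payoff. By Lemma 1 and (1), the follower's scalable payoff is at least its linear payoff, and its overhead is at most the leader's. Both statements hold for every outcome.

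**Lemma 2.** *The follower $\sigma$ at scale $\lambda_1$ of a real policy $\pi$ satisfies $\hat U(\sigma)\ge\lambda_1U(\pi)$ and $\hat K(\sigma)\le K(\pi)$.*

**Proof.** Condition on the leader's whole trajectory. The targets (3) are affine in the follower's stock, and all roundings preserve means. By induction, the follower's mean load is $\lambda_1$ times the leader's load in every step. Its expected linear payoff is therefore $\lambda_1U(\pi)$. $\square$

### 3.3. Following a Grid Policy

Now let the leader be a grid policy $\sigma$. Write $y_t$ for its flow in step $t$ and $\theta_t$ for the fraction in (3). Write $\bar g_t$ and $g_t$ for its stock just before and just after the rounding that ends step $t$.

In a purchase, let $B_t$ be the identity and $b_t=y_te_j$. In a transfer, let $B_tw=w+\theta_tw_i(e_j-e_i)$ and $b_t=0$. Then $\bar g_t=B_tg_{t-1}+b_t$.

The *fluid copy* of the leader makes the same purchases, transfers the same fractions, and never rounds. Its stock is

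$$f_0=0,\qquad f_t=B_tf_{t-1}+b_t .$$

The entries of $B_t$ and $b_t$ are nonnegative. It follows that every flow and stock of the fluid copy is within a factor $(1+\delta)^T\le5/4$ of the leader's, in both directions. Let $J(\sigma)$ be the expected linear payoff of the fluid copy.

**Lemma 3.** *Let $s_t$ be the stock of the follower of $\sigma$ at scale $\lambda\in[0,\lambda_1]$. Conditional on the leader's trajectory, the follower's mean loads are $\lambda$ times those of the fluid copy, and*

$$\operatorname{Var}(s_{t,k})\le E s_{t,k}=\lambda f_{t,k}.$$

*In particular, its expected linear payoff is $\lambda J(\sigma)$.*

**Proof.** The statement about means follows as in Lemma 2. For the variance we prove by induction that

$$\operatorname{Var}(c\cdot s_t)\le\lambda\sum_kc_k^2f_{t,k}\qquad\text{for all }c\in\mathbb R^d .$$

Put $c_0=0$. A purchase adds an independent quantity whose variance is at most its mean $\lambda y_t$, so the inequality is preserved.

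Consider a transfer with fraction $\theta$. Given $s_{t-1}$, the mean of $c\cdot s_t$ is $\tilde c\cdot s_{t-1}$, where $\tilde c_i=(1-\theta)c_i+\theta c_j$ and the other entries are unchanged. Rounding to adjacent integers has the least variance among integer variables with a given mean. Comparison with a binomial variable therefore bounds the conditional variance of $c\cdot s_t$ by $\theta(1-\theta)(c_i-c_j)^2s_{t-1,i}$.

The induction step follows from the law of total variance and the identity

$$\tilde c_i^{\,2}+\theta(1-\theta)(c_i-c_j)^2=(1-\theta)c_i^2+\theta c_j^2.\qquad\square$$

## 4. Bounding the Gain from Rounding

The leader and its fluid copy have nearly equal loads. The rates have both signs, however, so this alone gives no relative bound on $\hat U(\sigma)-J(\sigma)$. The next theorem supplies the bound we need.

**Theorem 2.** *Let $\sigma$ be any grid policy, and let*

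$$U^+=\sup\{U(\pi):\ \pi\text{ is a real policy with }K(\pi)\le\hat K(\sigma)\}.$$

*Then*

$$|\hat U(\sigma)-J(\sigma)|\le\gamma\,\bigl(U^+-J(\sigma)/5\bigr). \tag{5}$$

*Consequently, the follower $\pi_\sigma$ of $\sigma$ at scale $\lambda_2=\lambda_1(1-\gamma/5)$ satisfies*

$$U(\pi_\sigma)\ \ge\ \lambda_2J(\sigma)\ \ge\ \lambda_1\bigl(\hat U(\sigma)-\gamma U^+\bigr),\qquad K(\pi_\sigma)\le\hat K(\sigma). \tag{6}$$

**Proof.** Write $\hat U$ and $J$ for $\hat U(\sigma)$ and $J(\sigma)$.

*Step 1: the gain from one rounding.* Fix the leader's trajectory. If a vector $w$ is added to the fluid stock after step $t$, all later loads change linearly in $w$. The linear payoff thus changes by $h_t\cdot w$, for a vector $h_t$ determined by the trajectory. The leader itself is obtained from the fluid copy by adding $g_t-\bar g_t$ after each step $t$. Hence

$$\hat U-J=\sum_{t=1}^T E\bigl[h_t\cdot(g_t-\bar g_t)\bigr]. \tag{7}$$

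Fix $t$. Let $H$ be the leader's history just before the rounding that ends step $t$, and let $\alpha(g)=E[h_t\mid H,\ g_t=g]$. Given $H$, draw two independent outcomes $g'$ and $g''$ of this rounding, and put

$$\beta=\alpha(g')-\alpha(g'').$$

Since $E[g'-\bar g_t\mid H,g'']=0$, the $t$th term of (7) equals $E[\beta\cdot(g'-\bar g_t)]$. Also $|g'_k-\bar g_{t,k}|\le\delta\bar g_{t,k}\le\frac54\delta f_{t,k}$. Therefore

$$\bigl|E[h_t\cdot(g_t-\bar g_t)]\bigr|\le\tfrac54\,\delta\;E\sum_kf_{t,k}|\beta_k|. \tag{8}$$

*Step 2: charging the gain to earlier steps.* For $0\le\tau\le t$ define

$$\varphi_\tau(k)=\beta\cdot B_t\cdots B_{\tau+1}e_k .$$

Thus $\varphi_\tau(0)=0$, and $\varphi_t(k)=\beta_k$ for $k\ge1$. If step $\tau\ge1$ uses arc $(i,j)$, put

$$\Delta_\tau=\varphi_\tau(j)-\varphi_\tau(i),\qquad
w_\tau=\begin{cases}y_\tau&\text{in a purchase},\\ 2\theta_\tau(1-\theta_\tau)f_{\tau-1,i}&\text{in a transfer}.\end{cases}$$

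We claim that, for every outcome,

$$\sum_kf_{t,k}|\beta_k|\le\sum_{\tau=1}^tw_\tau|\Delta_\tau|. \tag{9}$$

Let $m_\tau=\sum_kf_{\tau,k}|\varphi_\tau(k)|$. Then $m_0=0$, and $m_t$ is the left side of (9). In a purchase, $\varphi_{\tau-1}=\varphi_\tau$ and $m_\tau-m_{\tau-1}=y_\tau|\Delta_\tau|$.

In a transfer with fraction $\theta$, we have $\varphi_{\tau-1}(i)=(1-\theta)\varphi_\tau(i)+\theta\varphi_\tau(j)$, and the other values agree. Hence

$$m_\tau-m_{\tau-1}=f_{\tau-1,i}\Bigl((1-\theta)|\varphi_\tau(i)|+\theta|\varphi_\tau(j)|-|\varphi_{\tau-1}(i)|\Bigr).$$

The numbers $\varphi_\tau(i)$ and $\varphi_\tau(j)$ lie at distances $\theta|\Delta_\tau|$ and $(1-\theta)|\Delta_\tau|$ from $\varphi_{\tau-1}(i)$. By the triangle inequality, $m_\tau-m_{\tau-1}\le w_\tau|\Delta_\tau|$. Summing over $\tau$ proves (9).

*Step 3: a real policy for each pair $\tau\le t$.* We construct a real policy $\pi_{\tau,t}$. It is used only in the analysis and need not be efficient. It draws a fair sign $\xi\in\{-1,1\}$ and acts as the follower of $\sigma$ at scale $1/5$, with two changes.

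First, in step $\tau$ it adds $\xi\rho$ to its target. Here

$$\rho=\begin{cases}y_\tau/5&\text{in a purchase},\\ \theta(1-\theta)\,s(g-s)/g&\text{in a transfer},\end{cases}$$

where $\theta=\theta_\tau$, and $s\le g$ are the stocks of the follower and the leader at point $i$. We put $\rho=0$ if $g=0$.

This is an allowed deviation. In a purchase the new target is $0$ or $2y_\tau/5$. In a transfer, $\rho$ is at most each of

$$\theta s,\qquad(1-\theta)s,\qquad\theta(g-s),\qquad(1-\theta)(g-s).$$

In a mandatory step $\rho=0$.

Second, at the end of step $t$ the policy draws both $g'$ and $g''$ and computes $\Delta_\tau$, which depends only on $H$, $g'$, and $g''$. It continues the simulated leader from $g'$ if $\xi=\operatorname{sgn}\Delta_\tau$, and from $g''$ otherwise. We take $\operatorname{sgn}0=1$.

The sign $\xi$ is independent of $(H,g',g'')$, so each of $g'$ and $g''$ is chosen with conditional probability $1/2$. The simulated leader therefore has exactly the law it has under $\sigma$. By Lemma 1, the policy is feasible and $K(\pi_{\tau,t})\le\hat K(\sigma)$. Its expected linear payoff is at most $U(\pi_{\tau,t})$, and so at most $U^+$.

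*Step 4: the payoff of this policy.* The follower's own rounding randomness is independent of $\xi$, $g'$, $g''$, and the leader's trajectory. Condition on all of these, and let $\bar\rho$ be the conditional mean of $\rho$. It is a function of $H$.

The follower's mean loads are now the sum of two parts. The first is one fifth of the fluid loads, and its expected linear payoff is $J/5$. The second is $\xi\bar\rho$ times the change in loads caused by moving one extra unit in step $\tau$.

The linear payoff of this extra unit during steps $\tau,\dots,t$ is a function of $H$. After multiplication by $\xi\bar\rho$ it has mean zero. At the end of step $t$ the extra unit has changed the stock by

$$v=B_t\cdots B_{\tau+1}(e_j-e_i),$$

so its later payoff is $h_t\cdot v$. Given $(H,g',g'',\xi)$, the mean of $h_t$ is $\alpha$ evaluated at the chosen outcome. Averaging over the two values of $\xi$ gives

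$$E[\xi\, h_t\cdot v\mid H,g',g'']=\tfrac12\operatorname{sgn}(\Delta_\tau)\,\bigl(\alpha(g')-\alpha(g'')\bigr)\cdot v=\tfrac12|\Delta_\tau| .$$

We conclude that

$$J/5+\tfrac12E\bigl[\bar\rho\,|\Delta_\tau|\bigr]\le U^+. \tag{10}$$

*Step 5: the perturbation is large enough.* We show that $\bar\rho\ge w_\tau/40$. This is clear in a purchase, and in a transfer with $\theta\in\{0,1\}$.

Otherwise the leader splits its stock into two positive integers, so $g\ge2$. The conditional mean of $s$ is $\mu=f_{\tau-1,i}/5\le g/4$. By Lemma 3, conditionally,

$$E[s(g-s)]=\mu(g-\mu)-\operatorname{Var}(s)\ge\mu(g-\mu-1)\ge\mu g/4 .$$

Hence $\bar\rho\ge\theta(1-\theta)f_{\tau-1,i}/20=w_\tau/40$.

Inequality (10) now gives $E[w_\tau|\Delta_\tau|]\le80(U^+-J/5)$. There are at most $T^2$ pairs $\tau\le t$. By (7), (8), and (9),

$$|\hat U-J|\le\tfrac54\,\delta\cdot80\,T^2\,(U^+-J/5),$$

which is (5). Rearranging gives $(1-\gamma/5)J\ge\hat U-\gamma U^+$. Together with Lemmas 1 and 3, this proves (6). $\square$

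## 5. An Approximation Scheme for Expected Profit

**Theorem 3.** *Fix $d$, and let $0<\epsilon<1$. For SIN with scalable payoffs $u_t$ and nondecreasing overhead $k_t$, a deterministic algorithm computes a number $W$ and a deterministic policy $\pi^\circ$ such that*

$$\Pi(\pi^\circ)\ \ge\ W\ \ge\ \max_\pi\{(1-\epsilon)\Pi(\pi)-\epsilon K(\pi)\}.$$

*The algorithm, and each decision of $\pi^\circ$, takes time polynomial in the input size and $1/\epsilon$.*

**Proof.** Compute a grid policy $\sigma$ that maximizes $(\lambda_1-\gamma)\hat U-\hat K$, and let $W$ be the maximum.

We first check that this takes polynomial time. Let $G=O(T^2\epsilon^{-1}\log(2TM))$ be the number of relevant grid points. Each step has at most $|Z|G^d$ states. Each state has at most $2G$ candidate flows, and each flow has at most four rounding outcomes. The capacity matters only through the set of candidate flows that it permits. The probabilities of these sets are obtained from $O(G)$ CDF queries.

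The grid system is thus an explicit finite-horizon Markov decision process of polynomial size. Backward induction finds a deterministic Markov policy that is optimal among all policies. The data have a common denominator of polynomial length, so exact arithmetic through $T$ steps also takes polynomial time.

Next we bound $W$ from below. Never purchasing shows that $W\ge0$. By Lemma 2, every real policy satisfies

$$W\ge(\lambda_1-\gamma)\lambda_1U(\pi)-K(\pi).$$

Since $(\lambda_1-\gamma)\lambda_1\ge1-2\gamma\ge1-\epsilon$, we obtain

$$W\ge(1-\epsilon)U(\pi)-K(\pi)=(1-\epsilon)\Pi(\pi)-\epsilon K(\pi)$$

when $U(\pi)\ge0$. When $U(\pi)<0$, the same inequality follows from $W\ge0$.

Now let $\pi$ be a real policy with $K(\pi)\le\hat K(\sigma)$. Its grid follower has overhead at most $\hat K(\sigma)$ and scalable payoff at least $\lambda_1U(\pi)$. The optimality of $\sigma$ forces $\lambda_1U(\pi)\le\hat U(\sigma)$. Thus $\lambda_1U^+\le\hat U(\sigma)$, and (6) gives

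$$\Pi(\pi_\sigma)\ge\lambda_2J(\sigma)-\hat K(\sigma)\ge(\lambda_1-\gamma)\hat U(\sigma)-\hat K(\sigma)=W. \tag{11}$$

It remains to remove the randomness of $\pi_\sigma$. We use the method of conditional expectations (Raghavan 1988). Let $L$ be the follower's linear payoff minus the leader's overhead. The follower's realized profit is at least $L$ for every outcome, and $EL\ge W$ by (11).

Given the step, the mode, and the leader's stock, the expected remaining part of $L$ is an affine function of the follower's stock. Its coefficients can be computed by backward induction on the grid system. Each step uses at most three two-valued random choices: one for the follower's flow and two for the leader's stocks. Let $\pi^\circ$ select, among their possible outcomes, one that maximizes the conditional expectation of $L$. This does not decrease $EL$, so $\Pi(\pi^\circ)\ge W$. $\square$

**Corollary 1.** *Fix $d$. SIN with scalable payoffs and no overhead admits an FPTAS. With overhead, given $\ell\ge1$ such that some optimal policy has leverage at most $\ell$, a policy with profit at least $(1-\epsilon)\Pi^*$ can be computed in time polynomial in the input size, $1/\epsilon$, and $\ell$.*

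**Proof.** The first claim is Theorem 3 with $K=0$. For the second, apply Theorem 3 with $\epsilon/\ell$. For the stated optimal policy $\pi$, we get $W\ge\Pi^*-(\epsilon/\ell)U(\pi)\ge(1-\epsilon)\Pi^*$. $\square$

## 6. Meeting a Profit-to-Cost Ratio Exactly

Halman et al. (2012) propose maximizing profit subject to a minimum profit-to-cost ratio. We treat this problem under the following assumption.

**Assumption 1.** *There is no overhead, and $u_t=r_t-c_t$. The functions $r_t$ and $-c_t$ are scalable and are given by separate oracles. The rate vectors of $-c_t$ are nonpositive.*

Let $R(\pi)$ and $C(\pi)\ge0$ be the expected total revenue and cost. For rational $\nu\ge0$, define

$$\Pi^*_\nu=\max\{R(\pi)-C(\pi):\ R(\pi)\ge(1+\nu)C(\pi)\},$$

where the maximum is over all real policies, including randomized ones.

**Theorem 4.** *Fix $d$, and suppose that Assumption 1 holds. In time polynomial in the input size, the encoding length of $\nu$, and $1/\epsilon$, one can compute a randomized policy $\pi$ with*

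$$R(\pi)\ge(1+\nu)C(\pi),\qquad \Pi(\pi)\ge(1-\epsilon)\Pi^*_\nu .$$

**Proof.** Put $V=R-(1+\nu)C$, so that $\Pi=V+\nu C$. Both $V$ and $\Pi$ are totals of scalable payoffs, with rate vectors obtained by combining those of $r_t$ and $-c_t$. The definition of a follower does not involve payoffs, so the results of §§3–4 apply to both at once. Hats again denote totals in the grid system.

Let $V^+\ge0$ be the maximum of $V$ over real policies. A maximizer meets the ratio constraint and has profit at least $V^+$. Hence $V^+\le\Pi^*_\nu$.

Compute a grid policy $\sigma$ that maximizes $\hat\Pi$ subject to $\hat V\ge0$. This is a linear program of polynomial size in the state-action frequencies (Altman 1999). Lemma 2, applied to both payoffs, gives $\hat\Pi(\sigma)\ge\lambda_1\Pi^*_\nu$.

Let $J_V$ be the expected linear payoff of the fluid copy at the rates of $V$. By (6),

$$V(\pi_\sigma)\ge\lambda_2J_V\ge\lambda_1\hat V(\sigma)-\gamma V^+\ge-\gamma V^+. \tag{12}$$

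Let $J_C$ be the expected cost of the fluid copy at the leader's per-unit costs. These are nonnegative, so $J_C\ge(1+\delta)^{-T}\hat C(\sigma)$. The fluid copy's linear profit is $J_V+\nu J_C$. Using $\hat V(\sigma)\ge0$ and $\lambda_1\ge\lambda_2(1+\delta)^{-T}\ge1-\gamma$, we obtain

$$\Pi(\pi_\sigma)\ge\lambda_2(J_V+\nu J_C)\ge(1-\gamma)\hat\Pi(\sigma)-\gamma V^+\ge(1-3\gamma)\Pi^*_\nu. \tag{13}$$

The policy $\pi_\sigma$ may miss the constraint slightly. To repair this, apply Theorem 3 to the payoff $V$ and obtain a policy $\pi'$ with $V(\pi')\ge V^+/2$. In particular $\Pi(\pi')\ge0$.

Let $\pi$ use $\pi'$ with probability $2\gamma$ and $\pi_\sigma$ otherwise. By (12), $V(\pi)\ge\gamma V^+-\gamma V^+=0$. By (13),

$$\Pi(\pi)\ge(1-2\gamma)(1-3\gamma)\Pi^*_\nu\ge(1-\epsilon)\Pi^*_\nu.\qquad\square$$

## 7. Extensions and Applications

### 7.1. Pricing with Lost Sales and a Fixed Lead Time

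Consider one item with a fixed lead time $L$ and an explicit list of prices. Use one stock point as the shelf and $L$ points, in cyclic order, as the pipeline. A period consists of three steps:

1. A mandatory transfer moves the oldest order to the shelf.
2. A purchase fills the pipeline point just emptied.
3. The control selects a price, which the mode records. The vendor then sells from the shelf, with the demand at that price as the capacity.

If $L=0$, purchases go directly to the shelf. Thus $d=L+1$, and Theorem 3 applies. Each price may have an arbitrary demand CDF, and the mode may also carry a Markov state of the market. Linear and convex costs belong to $u_t$, while setup costs belong to $k_t$. Initial stock that may be abandoned free of charge at the outset is modeled as a free purchase.

Suppose the unit price is constant and at least the unit salvage value at the end of the horizon, and holding costs are nondecreasing. Then declining a sale never helps. With the same orders, serving all possible demand gives cumulative sales that are no lower and stocks that are no higher. In this case our results also cover the classical lost-sales model, in which demand must be served.

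### 7.2. Capacities Announced in Advance

A vendor may need to see several demands before she allocates stock. Suppose that a capacity may be drawn and observed at a prescribed earlier step, with a CDF that depends on the mode at that step. Suppose also that only a fixed number of announced capacities are pending at any time.

Sections 3 and 4 are unchanged, because leader and follower share all observations. Every flow in the grid system is a difference of two grid points, so there are at most $G^2$ possible flows. An announced capacity matters only through the largest of these flows that it permits. Storing this value in the mode keeps the grid system of polynomial size, and Theorems 3 and 4 continue to hold.

This covers transshipment and substitution among a fixed number of locations or products, with several suppliers whose number and lead times are fixed.

## 8. Conclusion and Future Research

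In fixed-size networks with lost and discretionary sales, a thin margin does not by itself make profit hard to approximate. Without economies of scale or scope there is an FPTAS at every margin. With additional nondecreasing costs, a bound on operating leverage suffices, and the number of queries must in general grow at least linearly in that bound.

Our model excludes backlogging and assembly. In both, units from different piles must be matched, and the followers of §3 do not preserve such matches. It would be useful to know which systems of this kind admit a scheme that is independent of the margin. The exponent of our running time also grows with the lead time, and Theorem 1 does not show that this is necessary for a single item. Finally, the grid spacing $\epsilon/T^2$ comes from treating each pair of steps separately in Theorem 2. We do not know whether spacing $\epsilon/T$ suffices.
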